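# Entropy and the Size Weighted False Discovery Rate under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benjamini and Heller proposed testing the clusters of a spatial partition while controlling the size weighted false discovery rate (FDR). Their guarantees need independence or positive regression dependence. We determine what remains when the valid p-values may have any joint law. Let $H$ be the Shannon entropy of the relative cluster sizes $w_i$. For every partition, the worst weighted FDR of the weighted Benjamini–Hochberg procedure at level $q$ lies between $\min(1,qH)$ and $q(H+1)$. When $w_{\max}\log(e/w_{\min})\to0$ and $\limsup qH<1$, we identify the worst case up to $o(q)$. The same constant then governs the adaptive two stage procedure, relative to its first stage level. The usual harmonic correction can fail for unequal weights. The smallest correction that serves all weights on $m$ clusters is $1+\log m-o(1)$. We also show that no procedure valid under arbitrary dependence avoids a loss of order $H$.

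*Key words:* Arbitrary dependence, bin covering, entropy, FDR, spatial clusters, weighted testing procedures.

## 1 Introduction

Suppose that a spatial domain has been divided into $m$ clusters before the data are seen. Cluster $i$ occupies a fraction $w_i$ of the domain, and we have a valid p-value $p_i$ for the hypothesis that the signal vanishes throughout it. Benjamini and Heller (2007) proposed to control the size weighted FDR, the expected share of the rejected area that belongs to null clusters.

They considered two procedures. The first is the weighted BH procedure of Benjamini and Hochberg (1997), which is valid under independence and under the positive regression dependence condition PRDS (Kling, 2005). The second is a weighted form of the two stage procedure of Benjamini et al. (2006), which they proved valid under independence.

These conditions are restrictive for spatial data. The noise in different clusters is dependent, and the method leaves the choice of cluster statistic to the investigator. PRDS holds for one-sided tests of nonnegatively correlated Gaussian averages, but is hard to verify for most other statistics. We therefore ask how far the guarantees extend without any dependence assumption.

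For equal weights, the worst case inflates the level by the harmonic number $h_m=\sum_{k\le m}1/k$. Cluster sizes, however, can range from one voxel to a large region. We show that the inflation is then governed by the entropy of the partition,
$$H=H(w)=\sum_{i=1}^m w_i\log(1/w_i).$$
For every partition, the weighted BH procedure at level $q$ satisfies
$$\min(1,qH)\ \le\ \text{worst case weighted FDR}\ \le\ q(H+1). \tag{1}$$
Thus a sequence of ever finer partitions needs only a bounded correction if and only if its entropy is bounded.

Section 2 gives the definitions and turns the search for bad joint laws into a packing problem. In section 3 we establish (1), find the additive constant for fine partitions, and treat the two stage procedure. Section 4 extends the lower bound to all procedures and to a Gaussian model. Section 5 contains examples.

For equal weights, the harmonic factor is due to Hommel (1983) under the global null and to Benjamini and Yekutieli (2001) for the FDR. Hommel (1983) and Guo and Rao (2008) showed that it is attained. For unequal weights, the closest results we know are those of Blanchard and Roquain (2008) and Ramdas et al. (2019), who reshape the rejection thresholds. With linear thresholds and a common shape function, their method gives the factor $1+\log(1/w_{\min})$, which can exceed $H+1$ by an arbitrarily large ratio. Our upper bound in (1) is the argument of these papers applied separately to each cluster. The main work lies in the lower bounds, for which we know no precedent with unequal weights.

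## 2 Weighted False Discovery Rates under Arbitrary Dependence

The weights are positive and sum to one, and $w(S)=\sum_{i\in S}w_i$. We speak of sizes, but the results hold for any fixed weights. Let $I_0$ be the set of null clusters. A joint law of the p-values is *valid* if $P(p_i\le u)\le u$ for all $i\in I_0$ and $u\ge0$. Throughout, $0<q<1$ and $\gamma=0.577\ldots$ is Euler's constant.

**Definition 2.1.** *The weighted FDR of a rejected set $R$ is*
$$\mathrm{WFDR}=E\left[\frac{w(R\cap I_0)}{w(R)}\right],\qquad\text{with }0/0=0.$$

**Procedure 2.1.** *The weighted BH procedure at level $\alpha$: reject the largest set $R$ such that $p_i\le\alpha\,w(R)$ for all $i\in R$.*

Sets with this property are closed under unions, so a largest one exists. It is the set given by the usual step-up rule.

**Procedure 2.2.** *The weighted two stage procedure at level $q$:*

1. *Apply procedure 2.1 at level $q'=q/(1+q)$, and call the result $R_1$.*
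2. *If $w(R_1)=1$, reject all clusters. Otherwise apply procedure 2.1 at level $q'/\{1-w(R_1)\}$.*

Let $M_1(w,q)$ and $M_2(w,q)$ be the suprema of the WFDR of these two procedures at level $q$, over all $I_0$ and all valid laws. We bound them using two constants.

**Definition 2.2.** *For $0\le t\le1$ let $s_i(t)=\min\{w(S):i\in S,\ w(S)\ge t\}$, and put*
$$d_i=\int_0^1\frac{dt}{s_i(t)},\qquad D(w)=\sum_{i=1}^m w_id_i .$$

For equal weights $D=h_m$. In general,
$$\max(t,w_i)\le s_i(t)\le t+w_{\max},$$
where the upper bound comes from adding clusters to $\{i\}$ until the weight reaches $t$. Hence
$$\log(1/w_{\max})\le d_i\le1+\log(1/w_i). \tag{2}$$

**Definition 2.3.** *A scheme for $I_0$ is a family of numbers $x_S\ge0$, indexed by the nonempty sets of clusters, such that*
$$\sum_{S\ni i,\ w(S)\le t}x_S\le t\qquad\text{for all }i\in I_0,\ t>0. \tag{3}$$
*Its mass is $\sum_Sx_S$, and its value is $\sum_Sx_S\,w(S\cap I_0)/w(S)$. Let $L(w)$ be the largest mass of a scheme when all clusters are null.*

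We call the left side of (3) the *load* of $i$ at $t$.

**Lemma 2.1.** *Let $0<\alpha<1$.*

*(a) For every scheme of mass at most $1/\alpha$ there is a valid law under which procedure 2.1 at level $\alpha$ has WFDR equal to $\alpha$ times the value of the scheme.*

*(b) When all clusters are null, the largest WFDR of that procedure is $\min\{1,\alpha L(w)\}$.*

*Proof.* (a) Choose the set $S$ with probability $\alpha x_S$, and the empty set with the remaining probability. Put $p_i=\alpha w(S)$ on $S\cap I_0$, $p_i=0$ on $S\setminus I_0$, and $p_i=1$ off $S$. This law is valid by (3), and the procedure rejects exactly $S$.

(b) For the lower bound, apply (a) to an optimal scheme, scaled down if necessary. Conversely, under any valid law the numbers $P(R=S)/\alpha$ form a scheme, because $i\in R$ and $w(R)\le t$ imply $p_i\le\alpha t$. □

The null p-values in (a) can be made exactly uniform by the randomized probability integral transform. This only lowers them and leaves the rejected non-null clusters unchanged, so the WFDR does not decrease.

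## 3 The Worst Case of the Two Procedures

**Theorem 3.1.** *For every $w$ and $q$,*
$$\min\{1,qL(w)\}\le M_1(w,q)\le qD(w),$$
*and, with $\kappa=\log(e\pi/8)>0.065$,*
$$H+\max\{\kappa,\ \gamma-3\sqrt{w_{\max}}\}\ \le\ L(w)\ \le\ D(w)\ \le\ H+1 .$$

See appendix A.1 for a proof. In particular, procedure 2.1 at level $q/(H+1)$ controls the WFDR at $q$ under any dependence. At level $q/H$ it fails to do so for every partition with $m\ge2$, even under the global null.

For fine partitions the upper bound $qD$ is exact to second order.

**Theorem 3.2.** *Consider a sequence of weight vectors and levels such that*
$$w_{\max}\log(e/w_{\min})\to0,\qquad \limsup qH<1 . \tag{4}$$
*Then $M_1(w,q)=q\{D(w)+o(1)\}$.*

See appendix A.2 for a proof. For a domain of $n\to\infty$ voxels, the first condition holds if the largest cluster has $o(n/\log n)$ voxels. The bad laws use a set of non-null clusters of negligible weight, which serve only to bring the rejected weight close to chosen subset sums.

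By theorem 3.1, all limit points of $D-H$ lie in $[\gamma,1]$ when $w_{\max}\to0$. Equal weights give $\gamma$, and the example in the next proof gives $1$.

**Corollary 3.1.** *Fix $q$. Procedure 2.1 at level $q/(1+\log m)$ controls the WFDR at $q$ for all weights on $m$ clusters and all valid laws. If levels $\alpha_m\in(0,1)$ have the same property, then $q/\alpha_m\ge1+\log m-o(1)$.*

*Proof.* The first claim follows from $H\le\log m$. For the second, theorem 3.1 with equal weights gives $\alpha_m\log m\le q$.

Let $J=\lfloor\log m\rfloor$. Take $m-J$ clusters of size $2^J$, and $J$ clusters of sizes $1,2,4,\dots,2^{J-1}$. The total size is $n=(m-J+1)2^J-1$. If $i$ is a large cluster, every integer from $2^J$ to $n$ is the size of a set containing $i$. So
$$d_i=1+h_n-h_{2^J}=1+\log m+o(1).$$
The small clusters have total weight $O(1/m)$, and hence $D=1+\log m+o(1)$. Condition (4) holds at the levels $\alpha_m$, so theorem 3.2 gives $\alpha_m\{1+\log m-o(1)\}\le q$. □

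The second stage of procedure 2.2 uses a random level that can be arbitrarily large. Nevertheless, it changes the inflation factor by at most an additive constant.

**Theorem 3.3.** *For every $w$ and $q$,*
$$\min\{1,q'L(w)\}\le M_2(w,q)\le q'\{D(w)+5\}.$$
*Under (4), $M_2(w,q)=q'\{D(w)+o(1)\}$.*

See appendix A.3 for a proof. Thus, under (4), adding the second stage to the first has no effect on the worst case to second order. By comparison, the adaptive procedures of Blanchard and Roquain (2009) for unspecified dependence give up a constant factor in the level.

## 4 Other Procedures and Gaussian Fields

One might hope to avoid the entropy by changing the procedure, for example by closure arguments such as those of Goeman et al. (2025). The next theorem limits the possible gain. For a nonempty set $S$, let $P_{S,\alpha}$ be the law under which $p_i=\alpha w(S)$ on $S$, while the other p-values are independent and uniform. With $S$ as the set of signals, procedure 2.1 at level $\alpha$ finds all of them with probability one.

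**Theorem 4.1.** *Suppose that a procedure, possibly randomized, has $\mathrm{WFDR}\le q$ under every valid law. Let $0<\alpha<1$.*

*(a) If it makes a discovery whenever procedure 2.1 at level $\alpha$ does, then $\alpha\le q/L(w)$.*

*(b) In any case, there is a nonempty $S$ such that*
$$P_{S,\alpha}(\text{it makes any discovery})\le q+\frac{q}{\alpha L(w)}\le q+\frac{q}{\alpha(H+\kappa)}.$$

*Proof.* Under the global null, the WFDR is the probability of a discovery. Part (a) therefore follows from lemma 2.1(b).

For (b), take a scheme $x$ of mass $L$ and let $\theta=\alpha L/(1+\alpha L)$. With probability $\theta$, draw $S$ with probabilities $x_S/L$ and then draw the p-values from $P_{S,\alpha}$. Otherwise set all p-values to one. By (3), for $u<1$,
$$P(p_i\le u)\le\theta\{u/(\alpha L)+u\}=u .$$
So this law is valid with all clusters null. The average over $S$ of the probability of a discovery is therefore at most $q/\theta$. □

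Take $\alpha=q$. There is then a configuration of independent p-values in which the uncorrected procedure finds every signal, while the given procedure finds anything with probability at most $q+1/(H+\kappa)$. Conversely, if $\alpha\le q/(H+1)$, the entropy corrected procedure finds every signal under every $P_{S,\alpha}$.

The loss can also occur with positively correlated Gaussian noise, if the cluster statistics are only required to be monotone.

**Theorem 4.2.** *For every $w$ and $q$ there are centered jointly Gaussian measurements, finitely many in each cluster, and valid cluster p-values with the following properties. The measurements have unit variances and nonnegative correlations. Each p-value is a nonincreasing function of the measurements in its own cluster. Procedure 2.1 at level $q$ has*
$$\mathrm{WFDR}\ge1-e^{-qL(w)}\ge 1-e^{-qH}.$$

*Proof.* Take a scheme $x$ of mass $L$, and note that $x_S\le1$. For each $S$ with $x_S>0$, let $Z_S$ be an independent standard normal variable, and choose $z_S$ with $P(Z_S>z_S)=qx_S$. Give every cluster in $S$ a location with measurement $Z_S$. Define
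$$p_i=\min\big(\{qw(S):S\ni i,\ Z_S>z_S\}\cup\{1\}\big).$$
This p-value is valid by (3) and the union bound. A discovery occurs whenever some $Z_S>z_S$, and this has probability $1-\prod_S(1-qx_S)\ge1-e^{-qL}$. □

By continuity, the correlations equal to one can be lowered slightly at an arbitrarily small cost in the bound. These tests are artificial, and the theorem does not apply to cluster averages. It shows that PRDS has to be checked for the chosen statistic, since it is not inherited from the field.

## 5 Examples

**Three clusters.** Take sizes $3,2,2$, and consider the following scheme.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{2,3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $7w(S)$ | 3 | 2 | 2 | 4 | 5 | 5 | 7 |
| $7x_S$ | 3 | 2 | 2 | 2 | 1 | 1 | 2 |

It satisfies (3) and has mass $13/7$. Direct calculation also gives $D=13/7$, so $M_1(w,q)=\min(1,13q/7)$. Since $h_3=11/6$, the harmonic correction leaves a worst case of $78q/77>q$.

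**Refinement near a boundary.** A piecewise smooth signal calls for small clusters only near its discontinuities. Let $\Gamma\subset[0,1]^d$ be a fixed set that meets at most $\Lambda2^{k(d-1)}$ dyadic cubes of side $2^{-k}$ for each $k$, where $\Lambda\ge1$. Starting from the unit cube, repeatedly split the cubes that meet $\Gamma$, stopping at side $2^{-K}$.

The final cubes of side less than $2^{-k}$ have total volume at most $\min(1,\Lambda2^{-k})$. Therefore
$$H\le d\log2\sum_{k\ge0}\min(1,\Lambda2^{-k})\le d\log(8\Lambda),$$
whatever the resolution $K$.

For instance, if $\Gamma$ is one side of the unit square, then $m=3\cdot2^K-2$ and $H=(2-2^{1-K})\log4$. Three valid correction factors compare as follows.

| $K$ | $m$ | $1+\log(1/w_{\min})$ | $1+\log m$ | $1+H$ |
|---|---|---|---|---|
| 4 | 46 | 6.55 | 4.83 | 3.60 |
| 10 | 3,070 | 14.86 | 9.03 | 3.77 |
| 16 | 196,606 | 23.18 | 13.19 | 3.77 |

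By theorem 3.1, no entry in the last column can be reduced by as much as one.

## 6 Discussion

Both cluster procedures of Benjamini and Heller extend to arbitrary dependence, at a price equal to the entropy of the partition up to an additive constant. The price is known before the data are seen, so it can guide the choice of partition. Splitting a cluster of weight $w_i$ into $k$ equal parts adds $w_i\log k$ to the entropy. Fine resolution is therefore cheap if it is confined to a small part of the domain.

We have not found the best constant $c$ such that $L\ge H+c$ for all partitions. Grouping the sets of a scheme by their smallest index and applying (3) gives $L\le\sum_i i\,w_i$. For $w_i\propto e^{-i}$ and $m\to\infty$, this bound equals $H+\log(e-1)+o(1)$. So $\kappa\le c\le\log(e-1)=0.541\ldots$, and the constant $\gamma$ does not extend to all coarse partitions.

Our laws are also more general than those that Gaussian cluster averages can produce. For unweighted Gaussian tests, Dobriban (2026) and Lei (2026) have shown that the BH procedure can exceed its level. We do not determine the worst weighted FDR within that smaller class.

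## A Appendix: Proofs of Theorems

Write $a=w_{\max}$. We use the standard fact that if $p$ is a valid null p-value and $f\ge0$ is nonincreasing, then
$$Ef(p/\alpha)\le\alpha\int_0^\infty f(\tau)\,d\tau. \tag{5}$$

### A.1 Proof of theorem 3.1

**Upper bounds.** If $i\in R$, then $p_i/q\le w(R)$, and so $s_i(p_i/q)\le w(R)$. Hence
$$\frac{w(R\cap I_0)}{w(R)}\le\sum_{i\in I_0}\frac{w_i\,1\{p_i\le q\}}{s_i(p_i/q)},$$
and (5) gives $M_1\le qD$. By lemma 2.1(a) with small $\alpha$, every scheme has value at most $D$. In particular $L\le D$. The bound $D\le H+1$ follows from (2), and the lower bound on $M_1$ is lemma 2.1(b). It remains to bound $L$ from below.

**The harmonic function.** For $x>-1$ let
$$\Psi(x)=\sum_{k\ge1}\Big(\frac1k-\frac1{k+x}\Big)=\gamma+\frac{d}{dx}\log\Gamma(x+1).$$
This function is increasing and concave, with $\Psi(0)=0$ and $\Psi(x)-\Psi(x-1)=1/x$. Concavity gives, for $x>0$,
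$$\Psi(x)-\Psi(x-y)\le\frac yx\quad(0\le y\le1),\qquad \Psi(x+y)-\Psi(x)\le\frac y{x+1}\quad(y\ge1). \tag{6}$$
For $x\ge0$ we also have $\Psi'(x)=\sum_k(k+x)^{-2}\le1/(x+\frac12)$. Since $\Psi(x)-\gamma-\log(x+\frac12)$ tends to zero at infinity,
$$\Psi(x)\ge\gamma+\log(x+\tfrac12)\qquad(x\ge0). \tag{7}$$

**Covers.** Given any list of positive weights, a *$t$-cover* is a family $y_S\ge0$, supported on sets of weight at least $t$, with $\sum_{S\ni i}y_S\le1$ for each $i$. Let $\nu(t)$ be the largest total mass of a $t$-cover. This is a fractional form of the bin covering problem of Assmann et al. (1984). The function $\nu$ is nonincreasing and vanishes beyond the total weight.

Choose a $t$-cover for each $t$, piecewise constant in $t$, and integrate over $t$. The result is a scheme, because a set of weight at most $u$ can occur only for $t\le u$. Thus
$$L\ge\int_0^1\nu(t)\,dt.$$

**Lemma A.1.** *If the weights are at most $b$ and have total $T$, then for $0<t\le T$,*
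$$\max\Big\{1,\frac T{t+b}\Big\}\le\nu(t)\le\frac Tt .$$

*Proof.* Any $t$-cover has $t\sum y_S\le\sum y_Sw(S)\le T$. The full set gives $\nu(t)\ge1$. For the remaining bound, lay the weights around a circle of length $T$, and choose a uniformly placed arc of length $t$. The pieces that it meets have total weight at least $t$, and each piece is met with probability at most $(t+b)/T$. Multiply the law of this random set by $T/(t+b)$. □

**Proof that $L\ge H+\kappa$.** Insert the weights in increasing order, starting from the empty list. We claim that inserting a weight $b$ into a list of total $T$ increases $\int_0^\infty\nu$ by at least
$$(T+b)\log(T+b)-T\log T-b\log b+\kappa b. \tag{8}$$
These increments sum to $H+\kappa$.

Both the increase and (8) are homogeneous of degree one, so assume $b=1$. Then (8) equals $g(T)+\kappa$, where $g(T)=(T+1)\log(T+1)-T\log T$. Let $\nu$ and $\nu_+$ refer to the lists before and after the insertion, and put $I=\int_0^\infty(\nu_+-\nu)$.

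For $t\le1$ the new singleton gives $\nu_+(t)\ge\nu(t)+1$. For $1<t\le T+1$ we have
$$\nu_+(t)\ge1+\nu(t)\Big\{1-\frac1{\nu(t-1)}\Big\}. \tag{9}$$
To see this, scale an optimal $(t-1)$-cover to mass one and add the new cluster to each of its sets. This uses each old cluster to an extent of at most $1/\nu(t-1)$. What remains accommodates an optimal $t$-cover of the old list, scaled by $1-1/\nu(t-1)$.

If $T\le1$, these bounds give $I\ge1+T$. The maximum of $g(T)-T$ is $1-\log(e-1)$, so $I\ge g(T)+\log(e-1)>g(T)+\kappa$.

Now let $T>1$, and put $U(t)=T/\nu(t)$ for $0<t\le T$. This function is nondecreasing, and $t\le U(t)\le t+1$ by lemma A.1. The intervals $(0,1]$ and $(T,T+1]$ each contribute at least one to $I$. So (9) gives
$$I\ge2+\int_1^T\frac{U(t)-U(t-1)}{U(t)}\,dt .$$
The numerator lies in $[0,2]$. By the first inequality in (6), the integrand is at least $\Psi(U(t)/2)-\Psi(U(t-1)/2)$. The integral telescopes, and the bounds on $U$ yield
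$$I\ge2+\int_{T-1}^T\Psi\Big(\frac t2\Big)dt-\int_0^1\Psi\Big(\frac{t+1}2\Big)dt .$$
By (7), the first integral is at least $\gamma-\log2+g(T)-1$. The second equals $\gamma-2\log\Gamma(3/2)=\gamma+\log(4/\pi)$. Hence $I\ge g(T)+\log(e\pi/8)$, which proves (8).

**Proof that $L\ge H+\gamma-3\sqrt a$.** Order the weights so that $w_1\ge\dots\ge w_m$. Write $w[l,r]=w_l+\dots+w_r$, with $w[l,l-1]=0$.

**Lemma A.2.** *Giving each set $\{l,\dots,r\}$ the mass*
$$w_l\Big\{\Psi\Big(\frac{w[l,r]}{w_l}\Big)-\Psi\Big(\frac{w[l,r-1]}{w_l}\Big)\Big\}$$
*defines a scheme with all clusters null.*

*Proof.* Fix $i$ and $t\ge w_i$, and let $k$ be the smallest index with $w[k,i]\le t$. Summing over $r$ shows that the load of $i$ at $t$ is at most
$$G_k(t)=\sum_{l=k}^iw_l\Big\{\Psi\Big(\frac t{w_l}\Big)-\Psi\Big(\frac{w[l,i-1]}{w_l}\Big)\Big\}.$$
For $u\ge w[k,i]$ we have $G_k'(u)\le w[k,i]/u\le1$. It therefore suffices to prove $G_k(w[k,i])\le w[k,i]$ for all $k\le i$.

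We use downward induction on $k$. Equality holds at $k=i$. For $k<i$, put $B=w[k+1,i]$ and $b=w_k$. Then
$$G_k(B+b)-G_{k+1}(B)=\sum_{l=k+1}^iw_l\Big\{\Psi\Big(\frac{B+b}{w_l}\Big)-\Psi\Big(\frac B{w_l}\Big)\Big\}+b\Big\{\Psi\Big(\frac{B+b}b\Big)-\Psi\Big(\frac{B+b-w_i}b\Big)\Big\}.$$
Since $w_i\le w_l\le b$, the inequalities (6) bound this by
$$\sum_{l=k+1}^i\frac{b\,w_l}{B+w_l}+\frac{b\,w_i}{B+b}\le\frac{bB+bw_i}{B+w_i}=b .$$
This completes the induction. □

Let $\delta=\sqrt{2a}$. We may assume $\delta+a\le1$, since otherwise $3\sqrt a>\gamma$ and the previous bound suffices. Keep the sets of lemma A.2 that have weight at most $\delta+a$. Add optimal $t$-covers, integrated over $\delta+a<t\le1$. The loads of these two parts at $u$ are at most $\min(u,\delta+a)$ and $(u-\delta-a)_+$, so together they form a scheme.

The longest retained set starting at $l$ has weight at least $\min(w[l,m],\delta)$. By (7), the first part has mass at least
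$$H+\gamma+\sum_lw_l\log\min(w[l,m],\delta)\ \ge\ H+\gamma+\int_0^1\log\min(u,\delta)\,du\ =\ H+\gamma+\log\delta-\delta .$$
By lemma A.1, the second part has mass at least $-\log(\delta+2a)$. Therefore
$$L\ge H+\gamma-\delta-2a/\delta=H+\gamma-2\sqrt{2a}\ge H+\gamma-3\sqrt a. \qquad\square$$

### A.2 Proof of theorem 3.2

Only the lower bound is needed. Condition (4) implies $a\to0$, and hence $H\ge\log(1/a)\to\infty$ and $q\to0$. Fix an integer $A\ge2$, and put $\eta=A^{-2}$ and $\delta=\sqrt a$. We work far enough along the sequence that $Aa<\delta<1-4A^6a$.

1. *The non-null clusters.* For $k\ge0$ let $\sigma_k=2^{-k}a$. Divide $[0,A^2\sigma_k]$ into $2A^4$ intervals of length $\eta\sigma_k/2$. For each interval that contains the weight of some set of clusters, choose one such set. Let $N$ be the union of all the chosen sets. Then
$$w(N)\le\sum_{k\ge0}2A^4\cdot A^2\sigma_k=4A^6a .$$
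Let $I_0$ be the complement of $N$, and put $\pi_0=1-w(N)$. By (2) and (4),
$$\sum_{i\in N}w_id_i\to0,\qquad w(N)D\to0. \tag{10}$$

2. *Sets with one null cluster.* Let $i\in I_0$, and let $0<t\le Aw_i$ satisfy $s_i(t)\le A^2w_i$. The number $s_i(t)-w_i$ is the weight of a set of clusters. Choose $k$ with $\sigma_k/2<w_i\le\sigma_k$. Step 1 supplies a subset of $N$ whose weight is within $\eta w_i$ of that number. Adding $i$ to it gives a set $S_{i,t}$ with
$$(1-\eta)s_i(t)\le w(S_{i,t})\le(1+\eta)s_i(t).$$
Give $S_{i,t}$ the mass $(1-\eta)\,dt$. Since $w(S_{i,t})\ge(1-\eta)t$, the resulting load of $i$ at $u$ is at most $\min(u,Aw_i)$.

   The omitted values of $t\le Aw_i$, for which $s_i(t)>A^2w_i$, contribute at most $1/A$ to $\int_0^{Aw_i}dt/s_i(t)$. This integral is at most $A$, and $(1-\eta)/(1+\eta)\ge1-2A^{-2}$. The sets $S_{i,t}$ therefore have total value at least
$$w_i\Big\{\int_0^{Aw_i}\frac{dt}{s_i(t)}-\frac3A\Big\}. \tag{11}$$

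3. *Sets of null clusters only.* For $t\le\delta$, list the null clusters with $Aw_i<t$ in decreasing order of weight. Cut the list into consecutive groups, closing a group as soon as its weight reaches $t$.

   A closed group with last member $j$ has weight below $t+w_j$. All its members have $w_i\ge w_j$, so $\sum w_i/(t+w_i)<1$ over the group. The same inequality holds for the unclosed remainder, whose weight is below $t$. The closed groups thus form a $t$-cover of mass at least
$$\sum_{i\in I_0:\,Aw_i<t}\frac{w_i}{t+w_i}-1 .$$

   For $\delta<t\le\pi_0$, use an optimal $t$-cover of $I_0$. By lemma A.1 its mass is at least $\pi_0/(t+a)$.

   Integrate these covers over $t$. Cluster $i$ is used only for $t>Aw_i$, so its load at $u$ is at most $(u-Aw_i)_+$. The value equals the mass, and is at least
$$\sum_{i\in I_0}w_i\Big\{\log\frac\delta{(A+1)w_i}+\log\frac{\pi_0}{\delta+a}\Big\}-\delta\ \ge\ \sum_{i\in I_0}w_i\int_{Aw_i}^1\frac{dt}{s_i(t)}-\frac1A-o(1). \tag{12}$$
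Here we used $s_i(t)\ge t$, $\pi_0\to1$, $\delta\to0$ and $a/\delta\to0$.

The loads in steps 2 and 3 sum to at most $u$, so together they define a scheme. By (10)–(12), its value is at least $D-4/A-o(1)$.

Step 2 has mass at most $A$. Step 3 is itself a scheme with mass equal to its value, so its mass is at most $H+1$. By (4), $q(A+H+1)\le1$ eventually. Lemma 2.1(a) now gives $M_1/q\ge D-4/A-o(1)$. Letting $A\to\infty$ completes the proof. □

### A.3 Proof of theorem 3.3

**Lower bounds.** Procedure 2.2 makes a discovery exactly when its first stage does. So lemma 2.1(b) gives $M_2\ge\min(1,q'L)$.

Under (4), take the scheme of appendix A.2 and the law of lemma 2.1(a) with $\alpha=q'$. The first stage rejects the chosen set $S$, and all other p-values equal one. The second stage therefore rejects either $S$ or all clusters. In the latter case the false share is $\pi_0$. In both cases it is at least $\pi_0$ times the false share of $S$. By (10), $M_2/q'\ge D-4/A-o(1)$ for every $A$.

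**Upper bounds.** Fix a valid law with $\pi_0=w(I_0)>0$, and put $\varepsilon=1-\pi_0$ and $\tau_i=p_i/q'$. Let $R_1\subseteq R_2$ be the sets rejected at the two stages, with weights $W_1\le W_2$. For $0<b<\pi_0$ define
$$\beta(t)=\frac t{\max(1-t,b)},\qquad f_i(\tau)=\frac{1\{\tau\le1/b\}}{s_i(\beta^{-1}(\tau))},\qquad c=\frac{\varepsilon}{(1-b)(\pi_0-b)} .$$
The function $\beta$ is an increasing bijection from $[0,1]$ to $[0,1/b]$, so $f_i$ is nonincreasing. We claim that
$$\frac{w(R_2\cap I_0)}{W_2}\le\sum_{i\in I_0}w_i\big[f_i(\tau_i)+c\,1\{\tau_i\le1\}\big]. \tag{13}$$

Suppose first that $1-W_1\ge b$. Every $i\in R_2$ has $\tau_i\le W_2/(1-W_1)\le\beta(W_2)$. Hence $f_i(\tau_i)\ge1/W_2$, which gives (13).

Suppose instead that $W_1>1-b$. Then $V=w(R_1\cap I_0)\ge W_1-\varepsilon>\pi_0-b$. Every $i\in R_1$ has $\tau_i\le W_1\le\beta(W_1)$, so $f_i(\tau_i)\ge1/W_1$. The right side of (13) is therefore at least
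$$\frac V{W_1}+cV\ge1-\frac\varepsilon{W_1}+\frac\varepsilon{1-b}\ge1 .$$
This proves (13).

Since $\beta'\ge1$ and $s_i(t)\ge t$,
$$\int_0^\infty f_i(\tau)\,d\tau=\int_0^1\frac{\beta'(t)}{s_i(t)}\,dt\le d_i+J(b),$$
where
$$J(b)=\int_0^1\frac{\beta'(t)-1}t\,dt=\log\frac1b+\Big(\frac1b-1\Big)\Big(1+\log\frac1{1-b}\Big).$$
Applying (5) to (13) gives
$$\mathrm{WFDR}/q'\le\sum_{i\in I_0}w_id_i+\pi_0J(b)+\pi_0c. \tag{14}$$

Take $b=\pi_0/2$. Since $\log\{1/(1-b)\}\le b/(1-b)$, we have $J(b)\le\log(1/b)+1/b$. Thus $\pi_0J(b)\le2/e+2$. Also $\pi_0c=2\varepsilon/(1-b)\le2$. Using the lower bound in (2) for the non-null clusters, we obtain
$$\mathrm{WFDR}/q'\le D-\varepsilon\log(1/a)+5. \tag{15}$$
In particular $M_2\le q'(D+5)$.

Finally, let $a\to0$ and put $\varepsilon_0=5/\log(1/a)$. If $\varepsilon\ge\varepsilon_0$, the right side of (15) is at most $D$. If $\varepsilon<\varepsilon_0$, take $b=1-\varepsilon_0^{1/3}$ in (14). Then $J(b)\to0$, and
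$$c\le\frac{\varepsilon_0^{2/3}}{\varepsilon_0^{1/3}-\varepsilon_0}\to0.$$
Both limits are uniform over the null set and the law. Hence $M_2/q'\le D+o(1)$. □
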